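\documentclass[a4paper,12pt]{article}
\usepackage[cm]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Q}{\mathcal Q}
\newcommand{\A}{\mathcal A}
\newcommand{\Gr}{\mathcal G}
\newcommand{\Dom}{\mathcal W}
\newcommand{\reg}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\hg}{\widehat g}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Joint Regret for Distributed Online Learning\\
with Communication Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization in $\R^d$ by agents on a graph. An
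adversary activates one agent per round, and neighbors exchange $b$-bit
messages. Van der Hoeven, Hadiji and van Erven (2022) showed how to compete
with the best partition of the graph into clusters from a collection $\Q$.
With stochastic encodings, and ignoring logarithms of $T$, their regret on a
cluster of diameter $D$ is of order $\sqrt{(1+dD_\Q/b)\,DT\ln|\Q|}$, where
$D_\Q$ is the largest diameter in $\Q$. We reduce this to
$\sqrt{(D\ln|\Q|+d/b)\,T}$ for every graph and every collection. We prove a
matching worst-case lower bound for arbitrary protocols, which also answers
their question of whether the dependence on $|\Q|$ is optimal. For
deterministic encodings, we reduce the required bandwidth from order
$dD_\Q\ln T$ to order $d\ln T$, apart from packet headers. If the clusters
have bounded overlap, a deterministic algorithm is optimal up to logarithmic
factors even with a constant number of bits per message.
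\end{abstract}

\section{Introduction}

When agents in a network learn together, two things limit what one agent
knows about the observations of the others. Messages take time to travel, and
they are too short to describe a gradient exactly. We determine how these two
limitations combine in the model of \citet{HHE22}, called distributed online
convex optimization for joint regret with communication constraints
(DOCO-JC).

In this model, $N$ agents sit on the nodes of a graph $\Gr$. In round
$t=1,\dots,T$, an adversary picks an agent $I_t$, who predicts a point $w_t$
in a closed convex set $\Dom\subseteq\R^d$. That agent alone observes a
subgradient $g_t$ of a convex loss $\ell_t$ at $w_t$, with $\|g_t\|\le G$.
Each agent then broadcasts at most $b$ bits to its neighbors.

Distant agents may be better off ignoring each other, so the benchmark is the
best way of splitting the graph. Fix a collection $\Q$ of connected subgraphs,
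which we call clusters. A \emph{$\Q$-partition} is a family of disjoint
clusters $\F_1,\dots,\F_r$ that covers all activated nodes. The goal is to
control
\[
  \sum_{j=1}^r\reg_{\F_j}(u_j),\qquad\text{where}\quad
  \reg_\F(u)=\sum_{t:\,I_t\in\F}\big(\ell_t(w_t)-\ell_t(u)\big),
\]
for all $\Q$-partitions and all $u_1,\dots,u_r\in\Dom$ at once. Let $D_j$ be
the diameter of $\F_j$, let $T_j$ be the number of rounds with $I_t\in\F_j$,
and let $D_\Q$ be the largest diameter in $\Q$. For a parameter $\nu>0$, put
\[
  L_j=\ln\big(e+|\Q|\,G\|u_j\|T_j/\nu\big).
\]
Up to additive constants, the main results of \citet{HHE22} give the
worst-case orders
\begin{align}
  &\sum_j\|u_j\|G\Big(\sqrt{D_jT_jL_j}+2^{-b/(dD_\Q)}T_j\Big)
  &&\text{(deterministic encoding),}\label{eq:olddet}\\
  &\sum_j\|u_j\|G\sqrt{\big(D_j+D_jD_\Q\,d/b\big)T_jL_j}
  &&\text{(stochastic encoding).}\label{eq:oldstoch}
\end{align}
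The second bound holds in expectation and needs $b\gtrsim D_\Q\ln d$. They
ask whether the logarithmic dependence on $|\Q|$ is optimal.

In \eqref{eq:oldstoch}, the compression ratio $d/b$ is multiplied by $D_\Q$,
by $D_j$ and by $L_j$. Our main result, Theorem~\ref{th:stoch}, removes all
three factors. For $b\gtrsim\ln(Nd)$, it gives regret of order
\begin{equation}\label{eq:newstoch}
  \sum_j\|u_j\|G\sqrt{\big(D_jL_j+d/b\big)\,T_j}
\end{equation}
when $T_j\ge L_j^2$. For smaller $T_j$, the square root is replaced by at
most $\sqrt{(D_j+d/b)T_jL_j}$. As an illustration, take a single cluster of
diameter $D$ and $d/b=D$. Up to logarithms, \eqref{eq:oldstoch} is
$D^{3/2}\sqrt T$, while \eqref{eq:newstoch} is $\sqrt{DT}$, the rate for
unlimited bandwidth.

The new rate is optimal in the worst case. For partitions into two clusters
of diameter at most $D$ and comparators in the unit ball,
Theorem~\ref{th:lowerpart} and Proposition~\ref{prop:fixed} identify the
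minimax regret on the hardest instances, for all large $T$, as
\[
  \Theta\Big(G\sqrt{(D\ln|\Q|+d/b)\,T}\Big).
\]
The lower bound puts no restriction on the content of the messages. In
particular, the factor $\sqrt{\ln|\Q|}$ is necessary.

For deterministic encodings, Theorem~\ref{th:det} replaces the last term of
\eqref{eq:olddet} by $2^{-b/(8d)}T_j$. If each node lies in at most $\omega$
clusters and $b\ge2\omega$, it removes that term altogether and gives
\[
  \sum_j\|u_j\|G\sqrt{\big(D_j+\omega d\ln(2dT)/b\big)\,T_jL_j}.
\]

\paragraph{Approach and Organization of the Paper}
We keep the architecture of \citet{HHE22}: each cluster runs a
comparator-adaptive learner, and the predictions are added as in
\citet{Cut19}. We change the learner and the communication.
Section~\ref{sec:learners} gives a learner for which the encoding noise is
multiplied neither by the delay nor by the logarithm. This removes the
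factors $D_j$ and $L_j$. Section~\ref{sec:com} shows that three packets per
message suffice to carry every gradient to every node within twice the graph
distance. This removes the factor $D_\Q$, which came from dividing each
message into $D_\Q$ slots. Section~\ref{sec:partition} combines these results
and states the matching lower bound. The proofs are in the appendices.

\subsection{Related Work}

\paragraph{Decentralized Online Convex Optimization}
The closest work is \citet{HHE22}, and we know of no later improvement of its
bounds for DOCO-JC. One of its lower bounds conflicts with our upper bounds;
Section~\ref{sec:partition} explains why that lower bound does not hold as
stated. Adversarial activations without a bit budget are studied by
\citet{CCM20}, \citet{HIMM22} and \citet{ACL24}.

\paragraph{Distributed Online Optimization}
In a different model, all agents receive a loss in every round and each is
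judged on the sum of these losses. There, \citet{YYJWZ26} obtain nearly
optimal regret under compressed gossip, with a rate in which the network
factor and the compression factor multiply. \citet{YLZ26} treat the case of a
central server. These works constrain messages through a given compressor,
and they do not learn a partition.

\paragraph{Communication-Limited Settings}
Our stochastic encoding is a variant of known schemes that subsample and
quantize Kashin's representation \citep{LV10,CKO20,SPG21}. Our forwarding rule
and its counting argument adapt pipelined flooding \citep{Top85} and source
detection \citep{LP13} to packets that are created over time. Pipelined
summation on a tree is standard \citep{Pel00}. \citet{Sha14} and \citet{MT20}
prove lower bounds of order $\sqrt{dT/b}$ when only $b$ bits of each gradient
are retained. These do not apply to general DOCO-JC protocols, in which agents
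may store and combine exact gradients. Our bandwidth lower bound builds
instead on the orthogonal adversary of \citet{ABRT08}.

\paragraph{Comparator-Adaptive Algorithms}
We use radial potentials \citep{MO14} and a mixture over learning rates
\citep{KvE15}. Comparator-adaptive methods exist for noisy gradients
\citep{JO19,vdH19} and for delayed gradients \citep{HHE22,QJEZ26}. Applying a
bound for delayed gradients to noisy gradients multiplies the delay by the
noise level. That the two effects can instead be additive is known for smooth
stochastic optimization \citep{ASS20,SK20}. We prove such a statement for
comparator-adaptive regret against an adaptive adversary.

\subsection{Further Assumptions and Notation}

The graph is connected and undirected, with distance $\dist$. All agents know
$\Gr$, $\Q$, $G$ and $T$. A message sent in round $t$ can be used from round
$t+1$ on. The adversary sees the whole past, including all messages, and sees
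$w_t$ before choosing $\ell_t$. Our algorithms use no shared randomness.

We write $T_\F$ for the number of rounds with $I_t\in\F$ and $D_\F$ for the
diameter of $\F$, taken to be $1$ if $\F$ is a single node. Norms are
Euclidean, $x_+=\max\{x,0\}$ and $\ln_+x=\ln\max\{x,1\}$. The letter $C$
denotes an absolute constant that may change from line to line.

\paragraph{Encoding the Gradients}
A \emph{packet} consists of a header and a $k$-bit description of an
approximation $\hg_t$ of $g_t$. Our headers have $2b_0$ bits, where
\[
  b_0=\big\lceil\log_2(2\max\{N,d\})\big\rceil .
\]
We charge them to the budget $b$. (\citet{HHE22} treat such meta-data as
free.)

\section{Comparator-Adaptive Algorithms for DOCO-JC}\label{sec:learners}

In this section we consider a single cluster on the domain $\R^d$ and number
its active rounds $n=1,\dots,M$, where $M\le T$. Both of our learners are
built from the smoothed norm
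\[
  f_{\eta,B}(\theta)=\eta\Big(\sqrt{B^2+\|\theta\|^2}-B\Big).
\]
Each takes a scale $H>0$, an integer delay bound $\tau\ge1$ and a parameter
$\nu_0>0$. We describe them for $H=1$. In general, divide the gradients, the
related magnitudes and $\nu_0$ by $H$.

\paragraph{Unbiased Gradients}
Let $(\A_n)_{n\ge0}$ be a filtration for which $M$ is a stopping time, and
write $\E_n=\E[\,\cdot\mid\A_n]$. For all $n\ge1$, suppose that $\hg_n$ is
$\A_n$-measurable with $\E_{n-1}\hg_n=g_n$. Suppose also that, for some
$q\ge1$, both $X=\hg_n$ and $X=g_n-\hg_n$ satisfy
\begin{equation}\label{eq:spread}
  \|X\|^2\le qH^2\qquad\text{and}\qquad
  \E_{n-1}\ip zX^2\le H^2\|z\|^2\quad\text{for all }z\in\R^d.
\end{equation}
Thus the noise may be large in norm, but it is small in each fixed direction.
At step $n$ the learner knows $\hg_1,\dots,\hg_{p(n)}$, where $p(n)$ is any
random index with $(n-\tau)_+\le p(n)\le n-1$.

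Put $\theta_n=-\sum_{s\le n}\hg_s$. For a pair $(\eta,B)$, define
\begin{equation}\label{eq:potential}
  \lambda=12\eta^2\tau+\frac{5\eta(\tau+q)}B,\qquad
  W_n=e^{f_{\eta,B}(\theta_n)-\lambda n},\qquad
  x_n=W_n\nabla f_{\eta,B}(\theta_n).
\end{equation}
For $0\le i,j\le\lceil\log_2T\rceil$, let $x_n^{ij}$ be this vector for the
pair $(\eta_i,B_j)$, where
\[
  \eta_i=\frac{2^{-i}}{24(\tau+\sqrt q)},\qquad
  B_j=10\cdot2^j(\tau+q),\qquad
  c_{ij}=\frac{\nu_0}{36}\,2^{-(i+j)/2}.
\]
The learner predicts $w_n=\sum_{i,j}c_{ij}\,x^{ij}_{p(n)}$.

\begin{theorem}\label{th:noisy}
There is a random variable $Y$ with $\E Y\le\nu_0$ such that, almost surely,
for all $u\in\R^d$,
\[
  \sum_{n=1}^M\ip{w_n-u}{g_n}\le
  Y+C\|u\|H\Big(\sqrt{\tau ML}+\sqrt q\,\big(\sqrt M+\min\{L,M\}\big)\Big),
\]
where $L=\ln(e+H\|u\|M/\nu_0)$.
\end{theorem}

Two observations drive the proof. First, the noise in the $\tau$ missing
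gradients is a martingale, so their sum has norm about
$\tau+\sqrt{\tau q}$ rather than $\tau\sqrt q$. Second, the exponential
amplifies only the noise in the direction of $\nabla f_{\eta,B}$. The
remaining noise enters through the curvature of $f_{\eta,B}$, which is
controlled by the separate parameter $B$. This keeps $q$ out of the
$\eta^2$ term of $\lambda$, the term that ends up multiplied by $L$.

\paragraph{Approximate Gradients}
The second learner is deterministic and adapts to the sizes of the missing
gradients. Suppose that $\|\hg_n-g_n\|\le\eps$, and let $m_n$ be weights with
$\max\{\|g_n\|,\|\hg_n\|,\eps\}\le m_n\le H$. Let $\sim$ be a reflexive and
symmetric relation on the steps such that $s\sim n$ implies $|s-n|<\tau$. At
step $n$ the learner uses the steps in $S_n=\{s<n:s\not\sim n\}$. For a set
$S$ of steps, put
\[
  \theta(S)=-\sum_{s\in S}\hg_s,\qquad
  V(S)=\sum_{(s,s')\in S^2:\,s\sim s'}m_sm_{s'},
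\]
and, with $f=f_{\eta,1/\eta}$,
\[
  W(S)=\exp\big(f(\theta(S))-13\eta^2V(S)-\eta\eps|S|\big),\qquad
  x(S)=W(S)\nabla f(\theta(S)).
\]
Correcting the potential only for pairs of gradients that are both known is
an idea of \citet{HHE22}. For $0\le i\le\lceil\log_2T\rceil$, let $x^i$ be the
map $x$ for $\eta_i=2^{-i}/(52\tau)$, and let $c_i=\nu_02^{-i-1}$. The learner
predicts $w_n=\sum_ic_i\,x^i(S_n)$. It needs only $\theta(S_n)$, $V(S_n)$ and
$|S_n|$, so it can also be run when the network delivers sums of gradients.

\begin{theorem}\label{th:approx}
Let $V=V(\{1,\dots,M\})$. For all $u\in\R^d$, with
$L=\ln(e+H\|u\|M/\nu_0)$,
\[
  \sum_{n=1}^M\ip{w_n-u}{g_n}\le\nu_0+
  \|u\|\min\Big\{HM,\ C\big(\sqrt{VL}+H\tau L\big)+2\eps M\Big\}.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:learners}.

\section{Limited Communication and Optimality}\label{sec:com}

If each packet is passed on as soon as it arrives, the number of packets that
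a node must send at once can be as large as the diameter. But only one packet
is created per round, so such bursts can be absorbed by a queue. We must make
sure that distant traffic does not hold up the packets of a small cluster.

Fix an integer $\kappa\ge3$. In \emph{nearest-first forwarding}, agent $I_s$
creates packet $s$ just before the messages of round $s$ are sent. Each node
$v$ orders the packets lexicographically by $(\dist(I_s,v),s)$. In every round
it broadcasts the first $\kappa$ packets that it holds and has not yet
broadcast, or all of them if there are fewer.

\begin{theorem}[Nearest-First Forwarding]\label{th:forward}
For every activation sequence, a node at distance $h\ge1$ from $I_s$ holds
packet $s$ at the start of round $s+\delta_\kappa(h)$, where
\[
  \delta_\kappa(h)=h+\Big\lfloor\frac{(h-3)_+}{\kappa-2}\Big\rfloor\le2h .
\]
Headers of $2b_0$ bits suffice for the receiver to identify $s$ and $I_s$.
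\end{theorem}

This leaves $k=\lfloor b/\kappa\rfloor-2b_0$ bits per gradient. In particular,
\begin{equation}\label{eq:bits}
  \kappa=3\ \text{ and }\ b\ge12b_0\qquad\text{imply}\qquad
  k\ge\tfrac12\lfloor b/3\rfloor\ge\max\{2b_0,\ b/8\}.
\end{equation}

\paragraph{Deterministic Encodings}
For $0<\alpha\le1$, the unit ball can be covered by $(3/\alpha)^d$ balls of
radius $\alpha$. Hence $k$ bits describe a gradient up to error
\begin{equation}\label{eq:cover}
  \eps=G\min\{1,\ 3\cdot2^{-k/d}\}.
\end{equation}
This says nothing when $k\le d$. In that regime a deterministic protocol can
send sums of many gradients instead, provided that few clusters share a node.

\begin{lemma}[Summation]\label{lem:sum}
Suppose that each node lies in at most $\omega$ clusters and that
$b\ge2\omega$. There is a deterministic protocol with $\|\hg_t\|\le G$ and
$\|\hg_t-g_t\|\le G/T$ that has the following property. For each $\F\in\Q$,
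time is divided into phases of a fixed length
$P_\F\le C(D_\F+\omega d\ln(2dT)/b)$. At the start of phase $i+2$, every node
of $\F$ knows how many rounds $t$ of phase $i$ have $I_t\in\F$, and knows the
sum of $\hg_t$ over these rounds.
\end{lemma}

\paragraph{Stochastic Encodings}
Theorem~\ref{th:noisy} requires an encoding whose noise is spread over all
directions.

\begin{lemma}\label{lem:encode}
For $k\ge2b_0$, there is a randomized $k$-bit encoding of the vectors $g$ with
$\|g\|\le G$ such that $\E\hg=g$ and both $\hg$ and $g-\hg$ satisfy
\eqref{eq:spread}, with $H=CG$ and $q\le1+4d/k$.
\end{lemma}

The three results above are proved in Appendix~\ref{app:com}. The next one,
proved in Appendix~\ref{app:lower}, shows that no protocol avoids the term
$\sqrt{dT/b}$. In our lower bounds, $\Dom$ contains the unit ball and
predictions are integrable. The agents may share randomness and may send
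different $b$-bit messages to different neighbors.

\begin{theorem}[Lower Bound for the Bandwidth]\label{th:lowerband}
Suppose that $\Gr$ has at least $n$ nodes of degree at most $\Delta$, where
$n,\Delta,b\ge1$, $n\le T$ and $n\Delta b\le d/20$. For every algorithm there
is an adversary with linear losses, activating only $n$ such nodes, for which
\[
  \E\max_{\|u\|\le1}\reg_\Gr(u)\ge\tfrac16\,G\sqrt{nT}.
\]
\end{theorem}

On every graph of bounded degree, this is of order
$G\sqrt{T\min\{d/b,N,T\}}$ once $d/b$ exceeds a constant.

\section{Learning a \texorpdfstring{$\Q$}{Q}-Partition}\label{sec:partition}

We run one learner from Section~\ref{sec:learners} for each $\F\in\Q$, with
$\nu_0=\nu/|\Q|$. The active agent adds the predictions of the clusters that
contain it and projects the sum onto $\Dom$. Under nearest-first forwarding,
all clusters read the same packets, so their number does not affect the
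bandwidth. Appendix~\ref{app:partition} gives the parameters and proves the
upper bounds of this section.

For rounds $s$ and $t$, write $s\sim_\kappa t$ if $s=t$ or
$|s-t|<\delta_\kappa(\dist(I_s,I_t))$. The \emph{lag} of a cluster is
\[
  \Lambda_\kappa(\F)=\sum_{(s,t):\ s\sim_\kappa t,\ I_s,I_t\in\F}
  \|g_s\|\|g_t\|\ \le\ 4G^2D_\F T_\F .
\]

\begin{theorem}[Learning a $\Q$-Partition, Deterministic Encoding]
\label{th:det}
Let $\nu>0$. In each of the following cases, there is a deterministic
algorithm such that
\[
  \sum_{j=1}^r\reg_{\F_j}(u_j)\le\nu+C\sum_{j=1}^r\|u_j\|\,\mathcal B_j
\]
for all $\Q$-partitions and all $u_1,\dots,u_r\in\Dom$.
\begin{enumerate}
\item[(a)] For any $\Q$ and any $\kappa\ge3$ with
$k=\lfloor b/\kappa\rfloor-2b_0\ge0$, we can take
\[
  \mathcal B_j=\min\Big\{GT_j,\
  \sqrt{\Lambda_\kappa(\F_j)L_j}+GD_jL_j+2^{-k/d}GT_j\Big\}.
\]
In particular, for $b\ge12b_0$ we can take
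$\mathcal B_j=G\sqrt{D_jT_jL_j}+2^{-b/(8d)}GT_j$.
\item[(b)] If each node lies in at most $\omega$ clusters and $b\ge2\omega$,
we can take
\[
  \mathcal B_j=G\sqrt{\big(D_j+\omega d\ln(2dT)/b\big)\,T_jL_j}.
\]
\end{enumerate}
\end{theorem}

For $\kappa=\max\{3,D_\Q\}$ we have $\delta_\kappa(h)=h$ within every cluster,
so $\Lambda_\kappa$ is at most the lag of \citet{HHE22}. This case of (a)
recovers their deterministic theorem for $D_\Q\ge3$, apart from the cost of
headers. (A term of the form $GD_jL_j$ also appears in the explicit bound in
their appendix.) The choice $\kappa=3$ removes $D_\Q$ from the exponent and at
most doubles each delay.

\begin{theorem}[Learning a $\Q$-Partition, Stochastic Encoding]
\label{th:stoch}
Let $\Gr$ and $\Q$ be arbitrary, $\nu>0$ and $b\ge12b_0$. There is an
algorithm with the following property. For every adversary there is a random
variable $Y$ with $\E Y\le\nu$ such that, almost surely,
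\[
  \sum_{j=1}^r\reg_{\F_j}(u_j)\le Y+C\sum_{j=1}^r\|u_j\|G
  \bigg(\sqrt{D_jT_jL_j}
  +\sqrt{\frac db}\Big(\sqrt{T_j}+\min\{L_j,T_j\}\Big)\bigg)
\]
for all $\Q$-partitions and all $u_1,\dots,u_r\in\Dom$.
\end{theorem}

Since $Y$ depends on neither the partition nor the comparators, both may be
chosen in hindsight before taking expectations.

\paragraph{Optimality}
Let $\reg^*$ be the supremum of $\sum_j\reg_{\F_j}(u_j)$ over $\Q$-partitions
with at most two clusters and comparators of norm at most one. We use this
notation only when two disjoint clusters, or one, cover all activated nodes.

\begin{theorem}[Lower Bound for Partitions]\label{th:lowerpart}
Let $d,m\ge1$ and let $D\ge2$ be even. There are a graph and a collection
$\Q$ of $2^{m+1}$ clusters of diameter at most $D$ with the following
property. For all $b\ge1$, all $T\ge mD+d/b$ and every algorithm, some
adversary with linear losses forces
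\[
  \E\,\reg^*\ge C^{-1}G\sqrt{(D\ln|\Q|+d/b)\,T}.
\]
\end{theorem}

For $T\ge\ln^2|\Q|$, Theorem~\ref{th:stoch} with $\nu=G$ matches this bound,
except that it has $\ln(|\Q|T)$ in place of $\ln|\Q|$. Such a logarithm is the
usual price of adapting to the comparator norm \citep{Ora13}. It disappears
when the learner is tuned for the unit ball.

\begin{proposition}\label{prop:fixed}
Suppose that $D_\Q\le D$, that gradients are encoded by
Lemma~\ref{lem:encode} with $k\ge2b_0$ bits, and that packets travel any
distance $h$ within $2h$ rounds. If $T\ge C(D+d/k)\ln(e|\Q|)$, then using a
single pair $(\eta,B)$ in \eqref{eq:potential} achieves
\[
  \E\,\reg^*\le CG\sqrt{\big(D\ln(e|\Q|)+d/k\big)\,T}.
\]
\end{proposition}

By \eqref{eq:bits} we can take $k\ge b/8$ whenever $b\ge12b_0$.
Theorem~\ref{th:lowerpart} is then tight up to an absolute constant for all
large $T$.

\paragraph{A Previous Lower Bound}
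The theorem titled ``Lower bound II'' in \citet{HHE22} asserts regret of order
at least $G\sqrt{(1+d/k)DT}$ against a unit comparator. It concerns algorithms
that use only the encoded gradients, with $k=\lfloor b/D\rfloor$ bits each, on
a graph of diameter $D$. Proposition~\ref{prop:fixed}, with $\Q=\{\Gr\}$,
$\Dom=\R^d$ and immediate forwarding, gives such an algorithm with regret
$O(G\sqrt{(D+d/k)T})$. Taking $d/k=D\to\infty$ shows that the assertion cannot
hold as stated. The reduction behind it repeats each loss for about $D$
rounds. The learner then receives about $Dk$ bits on that loss, so the lower
bound for $k$ bits per loss does not apply. We do not use that result.

\section{Conclusion}

In DOCO-JC, the costs of distance and of limited bandwidth add, and the cost
of learning the partition multiplies only the first. All three costs are
necessary in the worst case. Two questions remain open. For deterministic
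algorithms with heavily overlapping clusters and $b\ll d\ln T$, we do not know
whether \eqref{eq:newstoch} can be reached up to logarithms. Also, the
adversary in Theorem~\ref{th:lowerband} reacts to the predictions, and we do
not know whether randomized protocols can avoid the term $\sqrt{dT/b}$ against
an oblivious adversary.

\appendix

\section{Details of Section~\ref{sec:learners}}\label{app:learners}

By rescaling, we may assume that $H=1$. The function $f=f_{\eta,B}$ satisfies
\begin{equation}\label{eq:f}
  f(0)=0,\qquad f(\theta)\ge\eta(\|\theta\|-B),\qquad
  \|\nabla f\|\le\eta,\qquad 0\preceq\nabla^2f\preceq(\eta/B)I .
\end{equation}
For $|y|\le1$ we use $e^y\le1+y+y^2$ and $|e^y-1|\le2|y|$. Fenchel's
inequality gives $sy\le ce^y+s\ln_+(s/c)$ for all $s\ge0$, $c>0$ and
$y\in\R$. With $s=U/\eta$ and $y=f(\theta)-\alpha$, it yields
\begin{equation}\label{eq:fenchel}
  U\|\theta\|\le c\,e^{f(\theta)-\alpha}
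  +U\Big(B+\frac\alpha\eta+\frac1\eta\ln_+\frac U{c\eta}\Big)
  \qquad\text{for all }U\ge0,\ \alpha\in\R .
\end{equation}

\subsection{Proof of Theorem~\ref{th:noisy}}

By \eqref{eq:spread} and Jensen's inequality, $\|g_n\|\le1$. Put
$\rho=\tau+\sqrt q$ and $Z_n=\sum_{s\le n}(g_s-\hg_s)$. In addition to
\eqref{eq:potential}, define $W'_n=e^{f(Z_n)-\lambda n}$. All the random
variables below are bounded.

\begin{lemma}\label{lem:single}
If $\eta\le1/(24\rho)$ and $B\ge10(\tau+q)$, then
\[
  \E\Big[\sum_{n=1}^M\ip{x_{p(n)}}{g_n}+W_M+W'_M\Big]\le3 .
\]
\end{lemma}

\begin{proof}
\emph{One step.} The assumptions give $\lambda\le\eta$. Let $\theta$ be
$\A_{n-1}$-measurable and let $X$ satisfy \eqref{eq:spread}. By \eqref{eq:f},
\[
  y:=f(\theta+X)-f(\theta)-\lambda=\ip{\nabla f(\theta)}X+\psi-\lambda,
  \qquad\text{where}\quad0\le\psi\le\frac{\eta q}{2B}\le\eta .
\]
Since $|\psi-\lambda|\le\eta$, we have $|y|\le\eta(\sqrt q+1)\le1$ and
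$(\E_{n-1}y^2)^{1/2}\le2\eta$. Put $\zeta=8\eta^2\tau+4\eta(\tau+q)/B$. Then
$\lambda-\zeta\ge4\eta^2+\eta q/(2B)$, and therefore
\begin{equation}\label{eq:step}
  \E_{n-1}e^y\le1+\ip{\nabla f(\theta)}{\E_{n-1}X}-\zeta,\qquad
  \E_{n-1}|e^y-1|\le4\eta .
\end{equation}

\emph{Without delay.} Taking $\theta=Z_{n-1}$ and $X=g_n-\hg_n$ in
\eqref{eq:step} shows that $(W'_n)$ is a supermartingale, so $\E W'_M\le1$.
Taking $\theta=\theta_{n-1}$ and $X=-\hg_n$ gives
\[
  \E_{n-1}W_n+\ip{x_{n-1}}{g_n}\le(1-\zeta)W_{n-1},\qquad
  \E_{n-1}|W_n-W_{n-1}|\le4\eta W_{n-1}.
\]
Let $\Sigma=\E\sum_{n=1}^MW_{n-1}$. Multiply both inequalities by the
indicator of $\{n\le M\}\in\A_{n-1}$, take expectations and sum over $n$:
\begin{equation}\label{eq:undelayed}
  \E\Big[W_M+\sum_{n=1}^M\ip{x_{n-1}}{g_n}\Big]\le1-\zeta\Sigma,\qquad
  \E\sum_{n=1}^M|W_n-W_{n-1}|\le4\eta\Sigma .
\end{equation}

\emph{The cost of delay.} For $a\ge0$, let
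$O_a=\max_{a\le s\le a+\tau}\|\theta_s-\theta_a\|$. The martingale $(Z_s)$ has
increments of squared norm at most $q$. Doob's $L^2$ inequality therefore
gives
\begin{equation}\label{eq:doob}
  \E_aO_a\le\tau+\E_a\max_{a\le s\le a+\tau}\|Z_s-Z_a\|
  \le\tau+2\sqrt{\tau q}\le2(\tau+q).
\end{equation}
Fix $n$ and put $a=(n-\tau)_+$. For $a\le s\le n-1$, write
\[
  x_s-x_a=(W_s-W_a)\nabla f(\theta_s)
  +W_a\big(\nabla f(\theta_s)-\nabla f(\theta_a)\big).
\]
Using this for $s=p(n)$ and for $s=n-1$, together with \eqref{eq:f}, we obtain
\[
  \|x_{p(n)}-x_{n-1}\|\le
  2\eta\sum_{l=a+1}^{n-1}|W_l-W_{l-1}|+\frac{2\eta}BW_aO_a .
\]
Now sum over $n\le M$. Each index $l$ is at most $M$ and occurs at most $\tau$
times. The value $a=0$ occurs at most $\tau$ times, and $W_0=1$. Each value
$a\ge1$ occurs at most once, and only on the event $\{a<M\}\in\A_a$. By
\eqref{eq:undelayed} and \eqref{eq:doob},
\[
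  \E\sum_{n=1}^M\|x_{p(n)}-x_{n-1}\|
  \le8\eta^2\tau\Sigma+\frac{4\eta(\tau+q)}B(\Sigma+\tau)\le\zeta\Sigma+1 .
\]
Since $\|g_n\|\le1$, adding this to the first inequality in
\eqref{eq:undelayed} and to $\E W'_M\le1$ proves the lemma.
\end{proof}

Let $W^{ij}$ and $W'^{\,ij}$ be the processes for the pair $(\eta_i,B_j)$, and
define
\begin{equation}\label{eq:Y}
  Y=\sum_{n=1}^M\ip{w_n}{g_n}
  +\sum_{i,j}c_{ij}\big(W^{ij}_M+W'^{\,ij}_M\big).
\end{equation}
We have $\sum_{i,j}c_{ij}\le\nu_0(1-2^{-1/2})^{-2}/36\le\nu_0/3$, so
Lemma~\ref{lem:single} gives $\E Y\le\nu_0$.

The rest of the argument is pathwise. Let $U=\|u\|$. Since
$\sum_{n\le M}g_n=Z_M-\theta_M$, we may apply \eqref{eq:fenchel} to
$\theta_M$ and to $Z_M$, with $\alpha=\lambda M$. For every triple
$(\eta,B,c)=(\eta_i,B_j,c_{ij})$, this gives
\begin{equation}\label{eq:master}
  \sum_{n=1}^M\ip{w_n-u}{g_n}\le Y+2U\Big(B+\frac{5(\tau+q)M}B
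  +12\eta\tau M+\frac1\eta\ln_+\frac U{c\eta}\Big).
\end{equation}
The left side is also at most $Y+UM$. If $M<\max\{\tau+q,\tau L\}$, then
$M\le\sqrt{\tau ML}+\sqrt{qM}$ and we are done. So assume that
$M\ge\max\{\tau+q,\tau L\}$.

Take the largest $j$ with $4^j\le M/(\tau+q)$. Then $B_j$ lies between $5$ and
$10$ times $\sqrt{(\tau+q)M}$. The first two terms in the parenthesis of
\eqref{eq:master} thus add up to at most $11\sqrt{(\tau+q)M}$.

Take the largest $i\ge0$ with $2^i\rho\le\sqrt{\tau M/L}$, or $i=0$ if there
is none. Then
\[
  12\eta_i\tau M\le\sqrt{\tau ML},\qquad
  1/\eta_i\le24\big(\rho+\sqrt{\tau M/L}\big).
\]
Both $4^i$ and $4^j$ are at most $M/\rho$. Hence $(i,j)$ belongs to the grid,
and
\[
  \frac1{c_{ij}\eta_i}=\frac{864\,\rho\,2^{3i/2+j/2}}{\nu_0}
  \le\frac{864M}{\nu_0}.
\]
So the logarithm in \eqref{eq:master} is at most $L+\ln864\le8L$, and the
last term is at most $192(\tau L+\sqrt qL+\sqrt{\tau ML})$. Finally,
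$\tau L\le M$ implies $\tau L\le\sqrt{\tau ML}$ and $L=\min\{L,M\}$. \qed

\subsection{Proof of Theorem~\ref{th:approx}}

Fix $\eta\le1/(52\tau)$ and a step $n$. Let $P=\{1,\dots,n-1\}$. We first
show that
\begin{equation}\label{eq:decrease}
  \ip{x(S_n)}{g_n}\le W(P)-W(P\cup\{n\}).
\end{equation}
Put $\mu=m_n+\sum_{s\in P\setminus S_n}m_s$, so that $m_n\le\mu\le\tau$. Each
step is related to fewer than $2\tau$ steps. Hence
\[
  \|\theta(P)-\theta(S_n)\|\le\mu,\qquad
  0\le V(P)-V(S_n)\le4\tau\mu,\qquad
  \eps|P\setminus S_n|\le\mu .
\]
It follows that $|\ln W(S_n)-\ln W(P)|\le3\eta\mu\le1$, so
$|W(S_n)-W(P)|\le6\eta\mu W(P)$. Since $\|\nabla f\|\le\eta$ and $\nabla f$ is
$\eta^2$-Lipschitz, we get $\|x(S_n)-x(P)\|\le7\eta^2\mu W(P)$. With
$a=\ip{\nabla f(\theta(P))}{\hg_n}+\eta\eps$, this gives
\begin{equation}\label{eq:loss}
  \ip{x(S_n)}{g_n}\le W(P)\big(a+7\eta^2\mu m_n\big).
\end{equation}
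On the other hand, $V(P\cup\{n\})-V(P)\ge\mu m_n\ge\|\hg_n\|^2$. By
\eqref{eq:f},
\[
  \ln\frac{W(P\cup\{n\})}{W(P)}\le y:=-a-12.5\,\eta^2\mu m_n .
\]
Here $|y|\le2.25\,\eta m_n\le1$, so $y^2\le5.5\,\eta^2\mu m_n$ and
$e^y\le1-a-7\eta^2\mu m_n$. Together with \eqref{eq:loss}, this proves
\eqref{eq:decrease}.

Let $W^i$ be the value of $W(\{1,\dots,M\})$ for $\eta=\eta_i$. Summing
\eqref{eq:decrease} over $n$, and over $i$ with weights $c_i$, gives
\[
  \sum_{n=1}^M\ip{w_n}{g_n}\le\nu_0-\sum_ic_iW^i .
\]
With $U=\|u\|$, the regret is thus at most $\nu_0+UM$. This is the first
bound in the minimum, and it implies the second if $M<\tau$.

Let $M\ge\tau$. We have $\|\sum_n(g_n-\hg_n)\|\le\eps M$. Applying
\eqref{eq:fenchel} with $\alpha=13\eta_i^2V+\eta_i\eps M$, we find for every
$i$ that
\[
  \sum_{n=1}^M\ip{w_n-u}{g_n}\le\nu_0+U\bigg(2\eps M+13\eta_iV
  +\frac1{\eta_i}\Big(1+\ln_+\frac U{c_i\eta_i}\Big)\bigg).
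\]
Take the largest $i\ge0$ with $2^i\tau\le\sqrt{V/L}$, or $i=0$ if there is
none. Then $13\eta_iV\le\sqrt{VL}$ and $1/\eta_i\le52(\tau+\sqrt{V/L})$. Since
$V\le2\tau M$, we have $4^i\le2M/\tau$. Hence $i$ belongs to the grid and
$1/(c_i\eta_i)=104\cdot4^i\tau/\nu_0\le208M/\nu_0$. Therefore
$1+\ln_+(U/(c_i\eta_i))\le8L$, and the theorem follows. \qed

\section{Details on the Forwarding and Encoding Schemes}\label{app:com}

\subsection{Proof of Theorem~\ref{th:forward}}

Let forwarding continue after round $T$, without new packets. Put
$\phi(h)=\lfloor(h-2)_+/(\kappa-2)\rfloor$. We prove the following statement.
\begin{itemize}
\item[($*$)] A node at distance $h$ from $I_t$ broadcasts packet $t$ no later
than round $t+h+\phi(h)$.
\end{itemize}
Applied to a neighbor at distance $h-1$, this gives the delivery time in the
theorem. It also shows that a packet is less than $2N$ rounds old whenever it
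is broadcast. So $b_0$ bits encode its age, and another $b_0$ bits encode its
origin or mark the slot as empty.

Suppose that ($*$) fails, and take a counterexample with $(h,t)$
lexicographically smallest. Let $I_t=v_0,v_1,\dots,v_h$ be a shortest path to
the offending node. Let $\sigma_i$ be the round in which $v_i$ broadcasts
packet $t$, and write $\phi=\phi(h)$. Thus $\sigma_h\ge t+h+\phi+1$.

Let $P_i=\{s:(\dist(I_s,v_i),s)<(i,t)\}$ be the set of packets that precede
$t$ in the order of $v_i$. By the triangle inequality, $P_{i-1}\subseteq P_i$.
Let $X$ be the set of packets $s$ for which there is an $i\le h$ such that
$s\in P_i$ and $v_i$ broadcasts $s$ in one of the rounds $t+i,\dots,t+i+\phi$.
We bound $|X|$ in two ways.

\emph{Upper bound.} Let $s\in X$, with $i$ as above. Packet $s$ exists when it
is broadcast, so $s\le t+h+\phi$. By minimality, ($*$) holds for $s$ at $v_i$.
Since $\dist(I_s,v_i)\le i\le h$, this gives $t+i\le s+i+\phi$. Also $s\ne t$.
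Hence $|X|\le h+2\phi$.

\emph{Lower bound.} We claim that, for $0\le i\le h$ and $0\le l\le\phi+1$,
\begin{itemize}
\item[($A_{i,l}$)] if $\sigma_i\ge t+i+l$, then $v_i$ broadcasts at least
$\kappa l$ packets of $X\cap P_i$ before round $t+i+l$.
\end{itemize}
We use induction on $i+l$. The case $l=0$ is trivial. Let $l\ge1$, put
$t'=t+i+l-1$, and assume that $\sigma_i>t'$.

Suppose first that $v_i$ broadcasts $\kappa$ packets of $P_i$ in round $t'$.
They belong to $X$, and they differ from the $\kappa(l-1)$ earlier packets
provided by ($A_{i,l-1}$). This proves ($A_{i,l}$).

Otherwise, fewer than $\kappa$ packets of $P_i$ are waiting at $v_i$ in round
$t'$. By the end of that round, $v_i$ has then broadcast every packet of $P_i$
that it held when sending. It would have broadcast packet $t$ as well, had it
held it. So it does not hold packet $t$, which forces $i\ge1$ and
$\sigma_{i-1}\ge t'=t+(i-1)+l$. By ($A_{i-1,l}$), node $v_{i-1}$ broadcasts
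$\kappa l$ packets of $X\cap P_{i-1}\subseteq X\cap P_i$ before round $t'$.
Node $v_i$ holds all of them in round $t'$, so it has broadcast them by the
end of that round. This again proves ($A_{i,l}$).

Now ($A_{h,\phi+1}$) gives
\[
  |X|\ge\kappa(\phi+1)=(\kappa-2)(\phi+1)+2\phi+2>h+2\phi,
\]
which contradicts the upper bound. \qed

\subsection{Proof of Lemma~\ref{lem:sum}}

Obtain $\hg_t$ by rounding each coordinate of $g_t$ towards zero to a multiple
of $G/(dT)$. This gives the two norm bounds. In these units, every coordinate
of a sum of the $\hg_t$ is an integer in $[-dT^2,dT^2]$, and so is every count
of rounds. Such an integer is determined by its residue modulo $2^w$, where
$w=\lceil\log_2(2dT^2+1)\rceil$.

A \emph{record} consists of $d+1$ residues, for a sum and a count, each
written with the least significant bit first. Any prefix of a sum of records
is determined by the prefixes of the same length of the summands.

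Each node reserves two fields of
$\beta=\lfloor b/(2\omega)\rfloor\ge b/(4\omega)$ bits for each cluster that
contains it. The assignment is fixed in advance, so no headers are needed. Cut
records into $\Gamma=\lceil(d+1)w/\beta\rceil$ chunks of at most $\beta$ bits.
For a cluster $\F$, put $D=D_\F$ and $P_\F=2D+\Gamma$. Fix a breadth-first
spanning tree of $\F$; its depth is at most $D$.

At the end of phase $i$, each node forms the record of its own activations in
that phase. Number the rounds of phase $i+1$ from $1$. In round $D-h+c$, a
node at depth $h\ge1$ uses its first field to send chunk $c$ of the sum of the
records in its subtree. It can compute this chunk, because its children have
sent their chunks $1,\dots,c$ in earlier rounds. The root therefore knows
chunk $c$ of the total after round $D-1+c$. In round $D+h+c$, a node at depth
$h\le D-1$ uses its second field to send chunk $c$ of the total. All
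transmissions end by round $2D-1+\Gamma\le P_\F$. \qed

\subsection{Proof of Lemma~\ref{lem:encode}}

We use Kashin's representation theorem \citep{Kas77,LV10} in the following
form. There is an absolute constant $K\ge1$ such that, for every $d$, there
is a matrix $A\in\R^{d\times2d}$ with $AA^\top=I$ for which every $g\in\R^d$
can be written as $g=Aa$ with $\|a\|_\infty\le K\|g\|/\sqrt{2d}$.

Put $\alpha=KG/\sqrt{2d}$, $m=\min\{k-b_0,2d\}$ and $q=\lceil2d/m\rceil$. Then
$q\le1+4d/k$ and $qm\le4d$. Split $\{1,\dots,2d\}$ into fixed blocks
$J_1,\dots,J_q$ of size at most $m$.

To encode $g=Aa$, draw $l$ uniformly from $\{1,\dots,q\}$. For $i\in J_l$,
draw a sign $\sigma_i\in\{-1,1\}$ with mean $a_i/\alpha$. Sending $l$ and the
signs takes at most $b_0+m\le k$ bits. The decoder outputs
\[
  \hg=q\alpha\sum_{i\in J_l}\sigma_iAe_i .
\]
Then $\E\hg=Aa=g$ and $\|\hg\|^2\le q^2\alpha^2m\le2qK^2G^2$. By the
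Cauchy--Schwarz inequality within each block,
\[
  \E\ip z\hg^2\le\frac1q\sum_{l=1}^qq^2\alpha^2m\sum_{i\in J_l}(A^\top z)_i^2
  =q\alpha^2m\|z\|^2\le2K^2G^2\|z\|^2 .
\]
Centering does not increase this second moment, and
$\|g-\hg\|\le G+KG\sqrt{2q}\le3KG\sqrt q$. So $H=3KG$ works. \qed

\section{Details of Section~\ref{sec:partition}}\label{app:partition}

\paragraph{Reduction to Single Clusters}
Let $w_t^\F$ be the prediction of the learner for $\F$, and let
$y_t=\sum_{\F\ni I_t}w_t^\F$. The active agent plays the projection $w_t$ of
$y_t$ onto $\Dom$. Following \citet{CO18}, it encodes
$g'_t=g_t+\|g_t\|z_t$ in place of $g_t$. Here $z_t$ is the unit vector along
$y_t-w_t$, or zero if $y_t=w_t$.

For $u\in\Dom$, the projection satisfies $\ip{z_t}{y_t-u}\ge\|y_t-w_t\|$.
Hence
\[
  \ell_t(w_t)-\ell_t(u)\le\ip{g_t}{y_t-u}+\|g_t\|\|y_t-w_t\|
  \le\ip{g'_t}{y_t-u}.
\]
Given a $\Q$-partition, put $u_\F=u_j$ if $\F=\F_j$, and $u_\F=0$ for all
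other clusters. Each $I_t$ lies in exactly one $\F_j$, so
\begin{equation}\label{eq:add}
  \sum_{j=1}^r\reg_{\F_j}(u_j)\le
  \sum_{\F\in\Q}\ \sum_{t:\,I_t\in\F}\ip{w_t^\F-u_\F}{g'_t}.
\end{equation}
Since $\|g'_t\|\le2\|g_t\|$, passing from $g_t$ to $g'_t$ changes $G$ and the
lag by constant factors only. We therefore write $g_t$ for $g'_t$ below.
Similarly, with $\nu_0=\nu/|\Q|$ and $H\le CG$, the logarithm $L$ of
Section~\ref{sec:learners} for the pair $(\F_j,u_j)$ is at most $CL_j$.

\begin{proof}[Proof of Theorem~\ref{th:det}]
(a) Use nearest-first forwarding and the encoding \eqref{eq:cover}. For a
cluster $\F$, apply Theorem~\ref{th:approx} to its active rounds, with
\[
  {\sim}={\sim_\kappa},\qquad\tau=2D_\F,\qquad
  m_t=\|\hg_t\|+\eps,\qquad H=3G .
\]
Renumbering the active rounds only shrinks their differences, so the condition
on $\tau$ holds. By Theorem~\ref{th:forward}, agent $I_t$ holds every packet
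$s<t$ with $s\not\sim_\kappa t$. It can evaluate $\sim_\kappa$ from the
headers, so it can compute the prediction.

We have $m_t\le\|g_t\|+2\eps$ and $\eps\le G$, so
$m_sm_t\le\|g_s\|\|g_t\|+8\eps G$. Hence
$V\le\Lambda_\kappa(\F)+16\tau\eps GT_\F$, and
\[
  \sqrt{VL}\le\sqrt{\Lambda_\kappa(\F)L}+2\eps T_\F+2G\tau L .
\]
Inserting Theorem~\ref{th:approx} into \eqref{eq:add} proves the first bound.
For the second, take $\kappa=3$ and use \eqref{eq:bits} and
$\min\{T_j,D_jL_j\}\le\sqrt{D_jT_jL_j}$.

(b) Use Lemma~\ref{lem:sum}. For a cluster $\F$, call two active rounds
related if their phases are equal or consecutive. Take $\tau=2P_\F$,
$m_t=H=G$ and $\eps=G/T$. For a step $n$ in phase $i+2$, the set $S_n$
consists of the active rounds of phases $1,\dots,i$. The known sums determine
$\theta(S_n)$, and the known counts determine $|S_n|$ and $V(S_n)$.

Since $V\le2\tau G^2T_\F$, the minimum in Theorem~\ref{th:approx} is at most
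\[
  CG\min\big\{T_\F,\ \sqrt{\tau T_\F L}+\tau L\big\}
  \le2CG\sqrt{\tau T_\F L}.
\]
The claim follows from \eqref{eq:add} and the bound on $P_\F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stoch}]
Use nearest-first forwarding with $\kappa=3$. Encode each gradient by
Lemma~\ref{lem:encode}, with fresh randomness. By \eqref{eq:bits}, we have
$q\le1+32d/b$.

Fix $\F$ and put $\tau=2D_\F$. In round $t$, the learner for $\F$ uses exactly
the packets $s\le t-\tau$ with $I_s\in\F$. By Theorem~\ref{th:forward}, every
node of $\F$ holds them. They form an initial segment of the packets of $\F$
and omit at most $\tau-1$ earlier ones. Thus $(n-\tau)_+\le p(n)\le n-1$.

We next check the measurability assumptions of Theorem~\ref{th:noisy}. Let
$\mathcal H_t$ be generated by the history up to and including $g_t$, before
$g_t$ is encoded. After round $T$, append fictitious rounds in which $\F$ is
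active and $g_t=\hg_t=0$. The $n$-th active round $t_n$ of $\F$ is then a
bounded stopping time for $(\mathcal H_t)$. Put $\A_{n-1}=\mathcal H_{t_n}$.
Then $\hg_{t_n}$ is $\A_n$-measurable. Applying Lemma~\ref{lem:encode} on each
event $\{t_n=t\}$ gives $\E_{n-1}\hg_{t_n}=g_{t_n}$ and \eqref{eq:spread}.
Finally, $\{T_\F\ge n\}=\{t_n\le T\}\in\A_{n-1}$, so $M=T_\F$ is a stopping
time.

Theorem~\ref{th:noisy} now provides a variable $Y_\F$ with
$\E Y_\F\le\nu/|\Q|$ for each cluster. Put $Y=\sum_\F Y_\F$ and use
\eqref{eq:add}. The stated form follows from $\sqrt q\le1+6\sqrt{d/b}$ and
$\sqrt M+\min\{L,M\}\le2\sqrt{\tau ML}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Proceed as in the previous proof, with $\tau=2D$ for all clusters, and rescale
to $H=1$. Put $L=\ln(e|\Q|)$. Replace the grid by the single triple
\[
  \eta=\frac1{24}\sqrt{\frac L{\tau T}},\qquad
  B=10\sqrt{(\tau+q)T},\qquad c=\frac1{\eta|\Q|}.
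\]
Since $(\tau+\sqrt q)^2\le2\tau(\tau+q)$, the conditions of
Lemma~\ref{lem:single} hold when $T\ge2(\tau+q)L$. The variables $Y_\F$ defined
by \eqref{eq:Y} then satisfy $\E\sum_\F Y_\F\le3/\eta\le72\sqrt{\tau T}$. For
$U\le1$, the parenthesis in \eqref{eq:master} is at most
$11\sqrt{(\tau+q)T}+25\sqrt{\tau TL}$. At most two clusters in \eqref{eq:add}
have a nonzero comparator, and $q\le1+4d/k$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

Both constructions use losses $\ell_t(w)=\ip{g_t}w$ and an activation sequence
that is fixed in advance. Rounds left over at the end repeat the last
activation with $g_t=0$.

\subsection{Proof of Theorem~\ref{th:lowerband}}

Divide time into $J=\lfloor T/n\rfloor$ epochs of $n$ rounds. In each epoch,
activate each of the $n$ nodes once. At the start of an epoch, let $\theta$ be
the sum of all earlier gradients. Choose a $(d-1)$-dimensional subspace $E$
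orthogonal to $\theta$, and draw $\sigma$ uniformly from the unit sphere of
$E$. In round $t$ of the epoch, let $z_t$ be the normalized projection of
$w_t$ onto $E$, or zero if this projection vanishes. Set
\[
  g_t=G\big(\sigma-\ip\sigma{z_t}z_t\big).
\]
Then $\|g_t\|\le G$, $g_t\in E$ and $\ip{g_t}{w_t}=0$. The algorithm has zero
loss, so $\max_{\|u\|\le1}\reg_\Gr(u)=\|\sum_tg_t\|$.

Condition on the history before the epoch and on all random seeds of the
algorithm. The prediction of each node is then a function of the messages that
it receives during the epoch before it is activated. There are at most
$n\Delta$ such messages, and each has fewer than $2^{b+1}\le4^b$ possible
values. So all the $z_t$ of the epoch lie in a set that does not depend on
$\sigma$ and has size at most $n4^{n\Delta b}\le8^{d/20}$.

If $\sigma$ is uniform on the unit sphere of $\R^{d-1}$ and $z$ is a unit
vector, then $\Pr(\ip\sigma z\ge\alpha)\le e^{-(d-1)\alpha^2/2}$ for
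$0\le\alpha<1$ \citep[Lemma~2.2]{Bal97}. Call the epoch \emph{good} if
$\ip\sigma{z_t}^2\le1/2$ in all of its rounds. Since $d\ge20$, the probability
that it is not good is at most
\[
  2\cdot8^{d/20}e^{-(d-1)/4}\le\tfrac12 .
\]

In a good epoch, $\ip{g_t}\sigma\ge G/2$ in every round, so the gradients of
the epoch have a sum of norm at least $nG/2$. The sum over any epoch is
orthogonal to the sum of all earlier gradients. If $X\le J$ epochs are good,
it follows that $\|\sum_tg_t\|\ge nG\sqrt X/2$. Finally,
$\E\sqrt X\ge\E X/\sqrt J\ge\sqrt J/2$ and $J\ge T/(2n)$. Hence
\[
  \E\Big\|\sum_tg_t\Big\|\ge\frac{G\sqrt{nT}}{4\sqrt2}\ge\frac{G\sqrt{nT}}6 .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{th:lowerpart}}

\paragraph{The Instance}
Take two hubs $o_+$ and $o_-$, and $m$ groups of $\max\{D,d\}$ terminals each.
Join every terminal to each hub by a path of length $D/2$, with all paths
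internally disjoint. Terminals have degree two, and distinct terminals are at
distance $D$.

For $A\subseteq\{1,\dots,m\}$, let $\F_A^\pm$ consist of $o_\pm$ and its paths
to the terminals of the groups in $A$. These $2^{m+1}$ subgraphs are connected
and have diameter at most $D$. They form $\Q$. For every $A$, the clusters
$\F_A^+$ and $\F_{A^c}^-$ are disjoint and cover all terminals. We activate
only terminals.

\paragraph{The Cost of Choosing a Partition}
Give each group $J=\lfloor T/(mD)\rfloor\ge T/(2mD)$ blocks of $D$ consecutive
rounds. In block $l$ of group $i$, activate $D$ distinct terminals of that
group. Use the gradient $G\sigma_{il}e_1$ throughout the block, where the
$\sigma_{il}$ are independent uniform signs.

Information needs $D$ rounds to pass from one terminal to another. So every
prediction in a block is independent of the sign of that block, and the
expected loss of the algorithm is zero.

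Put $S_i=\sum_l\sigma_{il}$ and $A=\{i:S_i<0\}$. The comparators $e_1$ on
$\F_A^+$ and $-e_1$ on $\F_{A^c}^-$ have total loss $-GD\sum_i|S_i|$. By
H\"older's inequality,
$\E|S_i|\ge(\E S_i^2)^{3/2}/(\E S_i^4)^{1/2}\ge\sqrt{J/3}$. Therefore
\[
  \E\,\reg^*\ge GDm\sqrt{J/3}\ge G\sqrt{mDT/6}\ge G\sqrt{DT\ln|\Q|/12}.
\]

\paragraph{The Cost of Limited Bandwidth}
If $d/b<40$, the last bound already proves the theorem. Otherwise, put
$n=\lfloor d/(40b)\rfloor\ge d/(80b)$. There are at least $n$ terminals, and
$n\le T$. Apply Theorem~\ref{th:lowerband} to $n$ terminals, with $\Delta=2$.
They all lie in the cluster $\F^+_{\{1,\dots,m\}}$, so
\[
  \E\,\reg^*\ge\frac G6\sqrt{\frac{dT}{80b}} .
\]
Choosing the adversary with the larger of the two bounds completes the proof.
\qed

\end{document}
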